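\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Valid Uncertainty Quantification for Linear Softmax Classifiers\\ using Generative Approach, and a Separation from Bayes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a generative approach for which Incremental Generative Monte Carlo (IGMC), run to infinite depth, returns finite-sample confidence limits for the log-odds of a classifier. The setting is a correctly specified softmax model on fixed bounded features, with non-adaptive inputs and a known bound $B$ on the weight norm. The limits are valid at each test input, for every design and in every dimension. With $M$ examples and $K$ classes, their excess over the truth matches a local lower bound up to a factor $O((1+B)^3\sqrt{\log(MK)})$ at fixed confidence. We then prove that Bayesian inference in the same model cannot do this. In infinite dimension, take any stochastically continuous weight prior that does not depend on the design, and any credible level. There is an instance on which its upper credible limit either fails at one input or exceeds the truth by $\Omega(M^{-1/3})$ at another. The excess is of constant order if the level is fixed. On that instance IGMC is valid at both inputs, with excess $O(\sqrt{\log M/M})$ at the second. Our generative approach is explicit, but we do not give an efficient algorithm for evaluating it.
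\end{abstract}

\section{Introduction}

A classifier used for high-risk decisions should report how far its predicted probability may be from the true one. Zhang~\cite{zhang} proposed to obtain such a report from the learning algorithm itself. The method, IGMC, samples a label at the test input, adds it to the training set, retrains, and repeats. The law of the long-run label frequency is returned as a posterior distribution. The learning algorithm $\Phi$, called a \emph{generative approach}, is meant to stand in for a prior and a likelihood, and the Bayesian posterior serves as the reference. That paper bounds the simulation error when $\Phi$ preserves the sample mean. It leaves open which choices of $\Phi$ give a correct report.

IGMC is a form of predictive resampling~\cite{fhw}. Asymptotic frequentist results for predictive resampling include a Bernstein--von Mises theorem in fixed dimension~\cite{fy}, and recent work studies failures of calibration and their repair~\cite{fw,wff}. The relation to fiducial distributions is discussed in~\cite{bhw}. For logistic regression, Jun et al.~\cite{jun} give pointwise confidence intervals at the Fisher information scale. Their leverage condition needs at least of order $d^2$ examples in dimension $d$, and they note that removing it by regularization costs a factor $\sqrt d$. Likelihood-ratio sets for the whole weight vector are available for arbitrary designs~\cite{cpz}.

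This paper asks whether some $\Phi$ makes IGMC both valid and sharp in every dimension, and whether a Bayesian $\Phi$ would have been enough. We work with a correctly specified softmax model on fixed bounded features, such as a last layer or a kernel. Our generative approach is a \emph{label denoiser}: it guesses a label from a noisy summary of the dataset. We prove three things.
\begin{itemize}
\item The limit of IGMC is exactly a conditional confidence distribution (Theorem~\ref{thm:exact}). The reason is that IGMC generates all its labels at one input. The summary then moves along one line, and conditioning on this line removes the nuisance parameters.
\item Given a bound on the weight norm, the confidence limits have nearly optimal accuracy, with no dependence on the dimension and no leverage condition (Theorem~\ref{thm:width}). For two classes and random inputs, we also bound their accuracy at nominal credible levels (Theorem~\ref{thm:nominal}).
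\item In infinite dimension, no stochastically continuous, design-independent prior on the weights gives credible limits that are both valid and nearly optimal (Theorem~\ref{thm:bayes}). The gap is polynomial in $M$, even if the prior and the level are tuned to $M$.
\end{itemize}
Thus a generative approach can achieve more than the priors it was meant to replace. In regression with Gaussian noise, by contrast, a Gaussian prior already gives valid dimension-free limits at the Fisher scale~\cite{vakili}.

Several ingredients have precedents. Conditional logistic inference goes back to Cox~\cite{cox}. Barber and Janson~\cite{bj} add Gaussian noise so that conditioning is not degenerate for continuous covariates. Predicting by conditioning on a statistic that includes a provisional outcome appears in~\cite{faulk,vovk}. The martingale behind Theorem~\ref{thm:exact} is an instance of Siegmund duality~\cite{siegmund}. Lemma~\ref{lem:kappa} is related to the Gaussian fixed point walk~\cite{lss} and to lattice smoothing~\cite{mr}. Theorem~\ref{thm:bayes} combines a design of Neyman--Scott type~\cite{ns} with random projections~\cite{df,ms}. Its closest predecessors are the examples of~\cite{rr,ritov}, in which Bayesian procedures fail to estimate simple functionals of high-dimensional parameters.

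\section{Preliminary}

Let $\varphi(x,k)\in\mathbb R^d$ be a fixed feature map for the classes $k=0,\ldots,K-1$, scaled so that $\|\varphi(x,k)-\varphi(x,l)\|\le1$. The dataset $\D$ has fixed inputs $x_1,\ldots,x_M$. Its labels $y_1,\ldots,y_M$ are independent and follow
\[
p_\theta(k\mid x)\propto\exp\ip{\theta}{\varphi(x,k)},\qquad \|\theta\|\le B.
\]
Features in a Hilbert space are covered by restricting to the span of the training and test features. The Fisher information is
\[
J(\theta)=\sum_{i=1}^M\mathrm{Cov}_{k\sim p_\theta(\cdot\mid x_i)}\,\varphi(x_i,k).
\]

Fix a test input $x$ and two classes, named $0$ and $1$. With $\sigma(s)=1/(1+e^{-s})$, put
\[
u=\varphi(x,1)-\varphi(x,0),\qquad \psi=\ip\theta u,\qquad \mu=\sigma(\psi).
\]
For $K=2$ we have $\mu=\E[y\mid x]$. We study upper confidence limits for $\psi$. Lower limits follow by exchanging the two classes. For $K>2$, the probability of a class is increasing in its $K-1$ log-odds against the others, so a union bound gives limits for it. If $u=0$ we report the limit $0$. Below we assume $u\ne0$.

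One run of IGMC draws a label in $\{0,1\}$ at $x$ from $\Phi(\D)$, appends the new example to $\D$, and repeats this $H$ times. Let $F^\Phi_H$ be the CDF of the fraction of generated labels that equal $1$. Following~\cite{zhang}, its limit $F^\Phi_\infty$ is called the Incremental Generative Distribution Function (IGDF).

We write $\Gamma$ for the standard normal CDF. The letters $C,c$ denote positive absolute constants that may change between lines.

\section{Label denoising as uncertainty quantifier}

\subsection{Definition of the denoising generative approach}

Fix $\tau>0$ and draw a seed $w\sim\mathcal N(0,\tau^2I)$ independently of the data. Define
\[
Z=w+\tau^2\sum_i\varphi(x_i,y_i),\qquad
g_\D(z)=\sum_{y'}\exp\Big(-\frac1{2\tau^2}\Big\|z-\tau^2\sum_i\varphi(x_i,y_i')\Big\|^2\Big).
\]
Here $y'$ ranges over all labelings of the inputs in $\D$. For a generated example only the labels $0$ and $1$ are included, so for $K=2$ real and generated examples are treated alike. The \emph{denoising generative approach} is
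\begin{equation}\label{eq:phi}
\Phi(\D)=\mathrm{Bern}\left(\frac{g_\D(Z)}{g_\D(Z)+g_\D(Z+\tau^2u)}\right).
\end{equation}
In words, append $(x,1)$ and form the noisy summary. Then forget the labels, treat them as uniformly random, and infer the last one from the summary. Algorithm~\ref{alg} gives one run. Unlike the network initialization in~\cite{zhang}, the seed stays fixed during a run.

\begin{algorithm}[t]
\caption{One run of IGMC with the denoising generative approach}\label{alg}
\begin{algorithmic}[1]
\State Given dataset $\D$; test input $x$; scale $\tau$; seed $w$; sampling depth $H$.
\For{$h=1,\ldots,H$}
\State compute $Z$ from $w$ and the current $\D$
\State sample $\tilde y_h$ from \eqref{eq:phi} and append $(x,\tilde y_h)$ to $\D$
\EndFor
\State \textbf{Return} $\frac1H\sum_h\tilde y_h$
\end{algorithmic}
\end{algorithm}

For $z\in\mathbb R^d$ and $s\in\mathbb R$, define a distribution on the integers by
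\[
\pi_s^z(k)\propto g_\D(z+k\tau^2u)\,e^{sk},\qquad k\in\mathbb Z.
\]
The weights are positive and have Gaussian decay in $k$. Hence $\pi_s^z(k\le0)$ decreases continuously and strictly from $1$ to $0$ as $s$ increases. For $\beta\in(0,1)$, let $U_\beta$ be the value of $s$ at which $\pi_s^Z(k\le0)=\beta$.

\begin{theorem}\label{thm:exact}
Let $\Phi$ be given by \eqref{eq:phi}, with any $\tau>0$.
\begin{enumerate}
\item[(a)] For every dataset and seed, the output of Algorithm~\ref{alg} converges almost surely as $H\to\infty$, and
\[
F^\Phi_\infty(\sigma(s))=\pi^Z_s(k\ge1)\qquad\text{for all }s\in\mathbb R.
\]
In particular, $\sigma(U_\beta)$ is the $(1-\beta)$-quantile of the IGDF.
\item[(b)] For all inputs and every $\theta$, with probability taken over the labels and the seed,
\[
\Pr(\psi>U_\beta)\le\Gamma\big(\Gamma^{-1}(\beta)+\|\theta\|/\tau\big).
\]
\item[(c)] Let $\xi$ be an independent uniform variable on $[0,1]$. The law of $F_\infty^\Phi(\mu)+\xi\,\pi^Z_\psi(0)$ is within total variation distance $\|\theta\|/(\tau\sqrt{2\pi})$ of the uniform law.
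\end{enumerate}
\end{theorem}

\textbf{Proof:} See Appendix~\ref{app:exact}.

The term with $\xi$ is the usual randomization for a discrete statistic. As an example, let $K=2$, let every input equal $x$, and suppose $a<M$ labels equal $1$. As $\tau\to\infty$, the probability in \eqref{eq:phi} tends to $(a+1)/(M+1)$. This is the P\'olya urn with limit $\mathrm{Beta}(a+1,M-a)$, whose quantiles are the Clopper--Pearson upper limits. Theorem~\ref{thm:exact} extends that coincidence to arbitrary features.

\subsection{Accuracy of the Incremental Generative Distribution Function}

Validity would be of little use if conditioning discarded most of the information. The next theorem shows that it does not, even when $d$ is much larger than $M$.

\begin{theorem}\label{thm:width}
Let $\alpha\in(0,1/2)$, and set
\[
\ell=\log(eMK/\alpha),\quad \tau=\ell^{-1/2},\quad \beta=\Gamma\big(\Gamma^{-1}(\alpha)-B/\tau\big),\quad V=u^\top\big(J(\theta)+\ell I\big)^{-1}u.
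\]
The following hold for all inputs and all $\|\theta\|\le B$.
\begin{enumerate}
\item[(a)] Each of the two inequalities
\[
\psi\le U_\beta,\qquad U_\beta\le\psi+C(1+B)^3\sqrt{\ell V}
\]
fails with probability at most $\alpha$.
\item[(b)] Suppose a fresh seed is drawn for each run, so that the IGDF is averaged over $w$ and is a deterministic function of the data. Let $\sigma(\bar U)$ be its $(1-\beta/2)$-quantile. Then (a) holds for $\bar U$, with failure probabilities at most $2\alpha$.
\item[(c)] Let $U'$ be any upper limit, possibly randomized, with coverage at least $1-\alpha$ on the ball of radius $B$. If $\|\theta\|\le B-\tau/2$, then $\Pr(U'\ge\psi+\sqrt V/2)\ge2/3-\alpha$.
\end{enumerate}
\end{theorem}

\textbf{Proof:} See Appendix~\ref{app:width}.

The procedure uses neither $V$ nor $C$. Its tuning depends only on $M,K,B$ and $\alpha$. Theorem~\ref{thm:width} reads the IGDF at an adjusted level $\beta<\alpha$. If $\tau$ is large instead, nominal quantiles are already nearly valid, and they remain accurate at a typical test input. The rate involves the information gain familiar from kernel bandits~\cite{srinivas}.

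\begin{theorem}\label{thm:nominal}
Let $K=2$, and let $x_1,\ldots,x_M$ and $x_{M+1}=x$ be i.i.d. Put $u_i=\varphi(x_i,1)-\varphi(x_i,0)$ and
\[
\gamma=\frac12\,\E\log\det\Big(I+\frac{\tau^2}4\sum_{i=1}^{M+1}u_iu_i^\top\Big).
\]
Let $\beta,\eta\in(0,1)$ and $\tau\ge B/\eta$. Then $\Pr(\psi>U_\beta\mid\text{inputs})\le\beta+\eta$. If also $4e^B\gamma\le\eta^3M$, then with probability at least $1-4\eta$,
\[
U_\beta\le\psi+4\log\Big(\frac1{\eta\beta}\Big)\sqrt{\frac{e^B\gamma}{\eta^3M}}.
\]
\end{theorem}

\textbf{Proof:} See Appendix~\ref{app:nominal}.

We have $\gamma\le\frac d2\log(1+\tau^2(M+1)/(4d))$. So for fixed $B,\tau,\beta,\eta$, the bound on the excess tends to zero whenever $d=o(M)$.

\section{Separation from Bayesian generative approaches}

Suppose $\Phi$ is the posterior predictive rule of one prior on all datasets. The generated labels are then conditionally i.i.d.\ given the weights, so the IGDF is the Bayesian posterior of $\mu$. We show that such a $\Phi$ cannot satisfy Theorem~\ref{thm:width}(a).

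Let $K=2$, let the inputs range over the unit ball of an infinite-dimensional Hilbert space $\mathcal H$, and take $\varphi(x,1)=x$ and $\varphi(x,0)=0$. A \emph{weight prior} is a real stochastic process $(f(x))_{x\in\mathcal H}$ that is continuous in probability and linear, meaning that $f(ax+x')=af(x)+f(x')$ almost surely for each $a,x,x'$. It models the logit $\ip\theta x$. The definition includes every Borel prior on a separable $\mathcal H$, every centered Gaussian prior with bounded covariance operator, and all mixtures of these. Given the data, the upper credible limit is
\[
U^{\mathrm{Bayes}}_\beta(x)=\inf\{s:\Pr(f(x)\le s\mid\D)\ge1-\beta\}.
\]

\begin{theorem}\label{thm:bayes}
There are absolute constants $B_0,M_0,c,C>0$ with the following property. Let $M\ge M_0$. Take any weight prior and any $\beta\in(0,1)$, both of which may depend on $M$. Then there exist inputs $x_1,\ldots,x_M$, test inputs $x,x'$, and a true weight vector with $\|\theta\|\le B_0$ such that:
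\begin{enumerate}
\item[(a)] $\ip x{(J(\theta)+I)^{-1}x}\le C/M$;
\item[(b)] with probability at least $1-2\exp(-2M^{1/5})$,
\[
U_\beta^{\mathrm{Bayes}}(x')<\ip\theta{x'}
\quad\text{or}\quad
U_\beta^{\mathrm{Bayes}}(x)\ge\ip\theta x+c\max\Big\{M^{-1/3},\frac1{\log(4/\beta)}\Big\}.
\]
\end{enumerate}
\end{theorem}

\textbf{Proof:} See Appendix~\ref{app:bayes}.

On the same instance, Theorem~\ref{thm:width} with $B=B_0$ gives coverage $1-\alpha$ at each of $x$ and $x'$. By (a), the excess at $x$ is at most $C\sqrt{\log(M/\alpha)/M}$ with probability at least $1-\alpha$. Both methods may be tuned to $M$, and neither is tuned to the design. By Theorem~\ref{thm:width}(b), the advantage does not come from a randomized output.

The obstruction is as follows. To be valid in directions without data, a prior must spread the logit in almost all directions. The posterior then reads part of the label noise as variation of the logit in those directions. Averaging the sigmoid over that variation flattens it, and the posterior compensates by overestimating the logit in a well-observed direction.

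\section{Conclusion and future work}

For linear softmax models, the denoising generative approach makes IGMC valid in finite samples and nearly optimal in every dimension. In infinite dimension, no stochastically continuous, design-independent weight prior has both properties.

The results have limitations. They concern infinite sampling depth, a correct model, a known norm bound and non-adaptive inputs. They do not cover features learned from the same labels. Evaluating \eqref{eq:phi} requires a ratio of sums over all labelings, and we give neither a polynomial-time algorithm nor experiments. Theorem~\ref{thm:bayes} does not address priors chosen after seeing the inputs, or priors on nonlinear logit functions. Efficient evaluation and learned features are the natural next steps.

\appendix

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

\subsection{The limit of IGMC}

Fix the data and the seed, and let $Z$ be the initial summary. Let $\D_h$ be the dataset after $h$ steps, and let $k_h$ be the number of generated ones. The summary of $\D_h$ is $Z+\tau^2h\varphi(x,0)+\tau^2k_hu$. Put
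\[
g_h(k)=g_{\D_h}\big(Z+\tau^2h\varphi(x,0)+\tau^2ku\big).
\]
This function does not depend on the generated labels. Summing over the last label gives $g_{h+1}(k)=g_h(k)+g_h(k-1)$. When $k_h=k$, the next label is $1$ with probability $r=g_h(k)/(g_h(k)+g_h(k+1))$.

Fix $s$, put $t=\sigma(s)$, and let $\nu_h(k)\propto g_h(k)e^{sk}$. Then $\nu_0=\pi^Z_s$, and
\[
\nu_{h+1}(k+1)=t\,\nu_h(k)+(1-t)\,\nu_h(k+1).
\]
The two terms on the right are in the ratio $g_h(k):g_h(k+1)$. Therefore $r\,\nu_{h+1}(k+1)=t\,\nu_h(k)$.

Define $W_h=\nu_h((k_h,\infty))$. When $k_h=k$,
\[
\E[W_{h+1}\mid k_0,\ldots,k_h]=\nu_{h+1}((k,\infty))-r\,\nu_{h+1}(k+1)=W_h+t\,\nu_h(k)-t\,\nu_h(k)=W_h.
\]
So $W_h$ is a bounded martingale. It converges almost surely to a limit $W_\infty$ with mean $\pi_s^Z(k\ge1)$.

The law $\nu_h$ is the convolution of $\nu_0$ with $\mathrm{Bin}(h,t)$. By the law of large numbers, $\liminf k_h/h<t$ forces $W_\infty=1$, and $\limsup k_h/h>t$ forces $W_\infty=0$. Almost surely, both cannot hold for any rational $t$. Hence $k_h/h$ converges to some $\mu_\infty$, and
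\[
\Pr(\mu_\infty<\sigma(s))\le\pi^Z_s(k\ge1)\le\Pr(\mu_\infty\le\sigma(s))\qquad\text{for all }s.
\]
The middle term is continuous in $s$, which proves (a).

\subsection{Calibration}

Let $P$ be the law of the labels and the seed. Let $Q$ be the law under which the labels are unchanged and $w\sim\mathcal N(\theta,\tau^2I)$ independently. Write $T(y)=\sum_i\varphi(x_i,y_i)$. Under $Q$, the density of $Z$ is proportional to
\[
\sum_y e^{\ip\theta{T(y)}}\exp\Big(-\frac{\|z-\tau^2T(y)-\theta\|^2}{2\tau^2}\Big)
=e^{-\|\theta\|^2/(2\tau^2)}\,e^{\ip\theta z/\tau^2}g_\D(z).
\]
Write $Z=Z^\circ+k^\circ\tau^2u$, where $k^\circ\in\mathbb Z$ and $0\le\ip{Z^\circ}u<\tau^2\|u\|^2$. The display shows that, under $Q$, the conditional law of $k^\circ$ given $Z^\circ$ is $\pi_\psi^{Z^\circ}$. The quantities $\pi^Z_\psi(k\le0)$ and $\pi^Z_\psi(k\ge0)$ are the two tails of this law at the observed value $k^\circ$. Consequently, for every $\eta\in(0,1)$,
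\begin{equation}\label{eq:pvalue}
Q\big(\pi^Z_\psi(k\le0)\le\eta\big)\le\eta,\qquad Q\big(\pi^Z_\psi(k\ge0)\le\eta\big)\le\eta.
\end{equation}
Also, $\pi_\psi^Z(k\ge1)+\xi\pi_\psi^Z(0)$ is exactly uniform under $Q$.

The laws $P$ and $Q$ differ by a Gaussian shift of standardized length $\Delta=\|\theta\|/\tau$. For any two laws related by a shift of length $\Delta$, and any event $A$,
\begin{equation}\label{eq:shift}
P(A)\le\Gamma\big(\Gamma^{-1}(Q(A))+\Delta\big),\qquad
|P(A)-Q(A)|\le\frac\Delta{\sqrt{2\pi}},\qquad
P(A)\le e^{\Delta^2/2}Q(A)^{1/2}.
\end{equation}
The first bound is the Neyman--Pearson lemma, the second follows from it, and the third is Cauchy--Schwarz. Since $\psi>U_\beta$ exactly when $\pi^Z_\psi(k\le0)<\beta$, parts (b) and (c) follow. \hfill$\square$

\section{Proof of Theorem~\ref{thm:width}}\label{app:width}

We first reduce accuracy to a statement about translates of $Z$. For an integer $m\ge1$ and $\delta>0$,
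\begin{equation}\label{eq:tail}
\pi^Z_{\psi+\delta}(k\le0)
=\frac{\sum_{k\le0}\pi_\psi^Z(k)e^{\delta k}}{\sum_k\pi^Z_\psi(k)e^{\delta k}}
\le\frac{e^{-\delta m}}{\pi_\psi^Z(k\ge m)}
=\frac{e^{-\delta m}}{\pi_\psi^{Z+m\tau^2u}(k\ge0)}.
\end{equation}
Let $\mathcal E_\eta=\{z:\pi^z_\psi(k\ge0)\le\eta\}$. By \eqref{eq:pvalue}, $Q(Z\in\mathcal E_\eta)\le\eta$. We will show that $Z+m\tau^2u$ also avoids this set, for $m$ roughly as large as $V^{-1/2}$. The seed alone cannot hide so large a translation. Most of it must be absorbed by the randomness of the labels.

\subsection{A one-dimensional identity}

\begin{lemma}\label{lem:kappa}
Let $0<a\le1$, and let $n_a$ be the $\mathcal N(0,a)$ density. There are functions $\kappa_a,\rho_a$ on $\mathbb R$ such that
\begin{gather}
\kappa_a(-z)-\kappa_a(z)=z-\rho_a(z),\qquad n_a(z)\kappa_a(-z)=n_a(z-a)\kappa_a(z-a),\label{eq:kappa}\\
|\kappa_a(z)|\le4+|z|,\qquad|\rho_a(z)|\le13e^{-2\pi^2/a}.\notag
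\end{gather}
\end{lemma}

\begin{proof}
We omit the subscript $a$. Define
\[
\rho(z)=\frac{\sum_{j\in\mathbb Z}(z+ja)\,n(z+ja)}{\sum_{j\in\mathbb Z}n(z+ja)},\qquad
\kappa(z)=\sum_{j\ge1}\big(z+ja-\rho(z)\big)\frac{n(z+ja)}{n(z)}.
\]
The function $\rho$ is odd and $a$-periodic, and $\sum_{j\in\mathbb Z}(z+ja-\rho(z))n(z+ja)=0$. Hence
\[
n(z)\kappa(-z)=-\sum_{j\le-1}\big(z+ja-\rho(z)\big)n(z+ja)=\sum_{j\ge0}\big(z+ja-\rho(z)\big)n(z+ja).
\]
Separating the term $j=0$ gives the first identity. Shifting $j$ by one gives the second.

Put $\omega=e^{-2\pi^2/a}<e^{-19}$. By Poisson summation,
\[
\Theta(z):=a\sum_jn(z+ja)=1+2\sum_{j\ge1}\omega^{j^2}\cos(2\pi jz/a).
\]
Since $\rho=-a\Theta'/\Theta$,
\[
|\rho|\le\frac{4\pi\sum_{j\ge1}j\omega^{j^2}}{1-2\sum_{j\ge1}\omega^{j^2}}\le13\omega\le\frac a2.
\]

For $z\ge0$, put $s_j=jz+j^2a/2$. Then $n(z+ja)/n(z)=e^{-s_j}$, and $|z+ja-\rho(z)|\le3(s_j-s_{j-1})$ for $j\ge1$. Thus $|\kappa(z)|\le3\int_0^\infty e^{-s}\,\mathrm ds=3$. The first identity now gives $|\kappa(-z)|\le4+z$.
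\end{proof}

\subsection{The score of a translation}

In this subsection all expectations and norms are under $Q$. Put $\varepsilon=w-\theta\sim\mathcal N(0,\tau^2I)$.

\begin{lemma}\label{lem:score}
With $\tau$ and $V$ as in Theorem~\ref{thm:width}, there is a random variable $S$ such that $\E[\ip u\varepsilon\zeta(Z)]=\E[S\zeta(Z)]$ for all bounded measurable $\zeta$, and
\[
\|S\|_q\le r_q:=C\sqrt{qV}\,(1+\tau^2q)\qquad\text{for all }q\ge2.
\]
\end{lemma}

\begin{proof}
Let $v=(J(\theta)+\tau^{-2}I)^{-1}u$ and $p_{ik}=p_\theta(k\mid x_i)$. Define
\[
d_{ikl}=\varphi(x_i,k)-\varphi(x_i,l),\qquad c_{ikl}=\ip v{d_{ikl}},\qquad z_{ikl}=\ip\varepsilon{d_{ikl}}.
\]
Triples with $d_{ikl}=0$ are omitted from all sums. When $\kappa$ or $\rho$ is applied to $\pm z_{ikl}$, its parameter is $a=\tau^2\|d_{ikl}\|^2\le\tau^2\le1$, which is the variance of $z_{ikl}$.

Since $J(\theta)=\frac12\sum_{i,k,l}p_{ik}p_{il}d_{ikl}d_{ikl}^\top$, we have
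\begin{equation}\label{eq:dec}
\ip u\varepsilon=\frac12\sum_{i,k,l}p_{ik}p_{il}c_{ikl}z_{ikl}+\frac{\ip v\varepsilon}{\tau^2},\qquad
V=\frac12\sum_{i,k,l}p_{ik}p_{il}c_{ikl}^2+\frac{\|v\|^2}{\tau^2}.
\end{equation}
In particular, $|c_{ikl}|\le\|v\|\le\tau\sqrt V$. Set
\[
G_i=\sum_kp_{ik}\,c_{iky_i}\,\kappa(-z_{iky_i}),\qquad S=\ip u\varepsilon-\sum_iG_i.
\]

\emph{Each $G_i$ is orthogonal to functions of $Z$.} Condition on all labels except $y_i$, and write $\zeta(Z)=\tilde\zeta(\varepsilon+\tau^2\varphi(x_i,y_i))$. The conditional mean of $G_i\zeta(Z)$ is
\[
\sum_{k,l}p_{ik}p_{il}c_{ikl}I_{kl},\qquad I_{kl}=\E\big[\kappa(-z_{ikl})\,\tilde\zeta(\varepsilon+\tau^2\varphi(x_i,l))\big].
\]
Substitute $\varepsilon=\varepsilon'+\tau^2d_{ikl}$ in the integral $I_{kl}$. This shifts $z_{ikl}$ by $a$ and leaves the component of $\varepsilon$ orthogonal to $d_{ikl}$ unchanged. The second identity in \eqref{eq:kappa} gives
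\[
I_{kl}=\E\big[\kappa(z_{ikl})\,\tilde\zeta(\varepsilon+\tau^2\varphi(x_i,k))\big]=I_{lk}.
\]
As $c_{ikl}=-c_{ilk}$, the sum vanishes.

\emph{Moments.} Symmetrizing in $k,l$ and using the first identity in \eqref{eq:kappa} gives
\[
\E[G_i\mid\varepsilon]=\frac12\sum_{k,l}p_{ik}p_{il}c_{ikl}\big(z_{ikl}-\rho(z_{ikl})\big).
\]
Together with \eqref{eq:dec}, this yields
\[
S=\frac{\ip v\varepsilon}{\tau^2}+\frac12\sum_{i,k,l}p_{ik}p_{il}c_{ikl}\,\rho(z_{ikl})-\sum_i\big(G_i-\E[G_i\mid\varepsilon]\big).
\]
The first term is a centered Gaussian with variance at most $V$. In the second, $|\rho|\le13e^{-2\pi^2\ell}\le M^{-1/2}$, so by Cauchy--Schwarz the term is at most $\sqrt V$ in absolute value.

For the third term, put $R=4+\max|z_{ikl}|$. Given $\varepsilon$, the $G_i$ are independent and $|G_i|\le R\tau\sqrt V$. Jensen's inequality gives $\sum_i\E[G_i^2\mid\varepsilon]\le2R^2V$. By Bernstein's inequality, a sum of independent centered variables bounded by $b$, with total variance at most $\varsigma^2$, has $L^q$ norm at most $C(\varsigma\sqrt q+bq)$. So the conditional $L^q$ norm of the third term is at most $CR\sqrt{qV}(1+\tau\sqrt q)$.

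Finally, $R-4$ is a maximum of at most $MK^2$ absolute values of centered Gaussians with variance at most $\tau^2$. Hence
\[
\|R\|_q\le4+C\tau\sqrt{q+\log(MK^2)}\le C(1+\tau\sqrt q).
\]
Adding the three bounds proves the lemma.
\end{proof}

\subsection{Upper bounds}

The inequality $\psi\le U_\beta$ fails with probability at most $\alpha$ by Theorem~\ref{thm:exact}(b).

Take $q=4(1+B)^2\ell$. The last bound in \eqref{eq:shift}, applied to a half-line, gives $\beta\ge\alpha^2e^{-B^2\ell}$. It follows that
\begin{equation}\label{eq:q}
q\ge(B/\tau+1)^2,\qquad e^{-q}\le\alpha\beta/4,\qquad r_q\le C(1+B)^3\sqrt{\ell V}.
\end{equation}
Let $\mathcal E=\mathcal E_\eta$ with $\eta=e^{-4q}$, and put $\lambda(t)=Q(Z+t\tau^2u\in\mathcal E)$. This function is smooth, and it is either identically zero or everywhere positive. Differentiating the Gaussian density of the seed, and then applying Lemma~\ref{lem:score} and H\"older's inequality, we get
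\[
|\lambda'(t)|=\big|\E_Q[\ip u\varepsilon\,\mathbb I(Z+t\tau^2u\in\mathcal E)]\big|\le r_q\,\lambda(t)^{1-1/q}.
\]
Thus $\lambda^{1/q}$ is $(r_q/q)$-Lipschitz. Since $\lambda(0)\le e^{-4q}$, at $t_0=q/(e^4r_q)$ we have $\lambda(t_0)\le(2e^{-4})^q\le e^{-3q}$.

Let $m=\lceil t_0\rceil$. Under $P$, the vector $w+(m-t_0)\tau^2u$ is Gaussian with covariance $\tau^2I$, and its mean is within $B+\tau^2$ of $\theta$. By \eqref{eq:shift} and \eqref{eq:q},
\[
P(Z+m\tau^2u\in\mathcal E)\le e^{(B/\tau+1)^2/2}\lambda(t_0)^{1/2}\le e^{-q}.
\]
Take $\delta=5q/m\le5e^4r_q$ in \eqref{eq:tail}. We obtain
\begin{equation}\label{eq:conc}
P\big(\pi^Z_{\psi+\delta}(k\le0)>e^{-q}\big)\le e^{-q}.
\end{equation}
By \eqref{eq:q}, $U_\beta\le\psi+\delta$ with probability at least $1-\alpha$. This proves (a).

For (b), $\bar U$ solves $\E_w\pi^Z_{\bar U}(k\le0)=\beta/2$. If $\psi>\bar U$, Markov's inequality shows that $\psi>U_\beta$ with probability at least $1/2$ over the seed. Hence $P(\psi>\bar U)\le2\alpha$. By \eqref{eq:conc}, $\E_P\,\pi^Z_{\psi+\delta}(k\le0)\le2e^{-q}$. Markov's inequality then gives $P(\bar U>\psi+\delta)\le4e^{-q}/\beta\le\alpha$.

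\subsection{Lower bound}

Let $\theta'=\theta+v/(2\sqrt V)$, with $v$ as in Lemma~\ref{lem:score}. Then $\|\theta'-\theta\|\le\tau/2$, so $\|\theta'\|\le B$. Also $\ip{\theta'}u=\psi+\sqrt V/2$.

Let $X_i$ be $\ip{\theta'-\theta}{\varphi(x_i,y_i)}$ minus its mean under $\theta$. We have $|X_i|\le1/2$ and $\sum_i\E X_i^2\le1/4$. Since $e^s\le1+s+0.6s^2$ for $|s|\le1/2$, the label laws satisfy
\[
\mathrm{KL}(P_\theta\,\|\,P_{\theta'})=\sum_i\log\E e^{X_i}\le0.15.
\]
By Pinsker's inequality, their total variation distance is less than $1/3$. The event $U'\ge\psi+\sqrt V/2$ has probability at least $1-\alpha$ under $\theta'$, and so at least $2/3-\alpha$ under $\theta$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:nominal}}\label{app:nominal}

The coverage claim follows from \eqref{eq:pvalue} and \eqref{eq:shift}. If $\gamma=0$, then $u=0$ almost surely and the second claim is trivial. Assume $\gamma>0$.

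Condition on the inputs. We use the Hellinger distance $\mathsf h(f_0,f_1)=\|\sqrt{f_0}-\sqrt{f_1}\|_2$, which satisfies $\mathrm{TV}\le\mathsf h$ and $\mathsf h^2\le\mathrm{KL}$. Let $h$ be the distance between the laws of $Z$ and $Z+\tau^2u$ under $P$.

Draw a true label $y_{M+1}$ at $x$, and let $Z_+=Z+\tau^2\varphi(x,y_{M+1})$. Let $\bar f$ be the density of $Z_+$, and let $f_j$ be its density given $y_{M+1}=j$. The mutual information satisfies
\[
I(y_{M+1};Z_+)\ge(1-\mu)\,\mathsf h(f_0,\bar f)^2+\mu\,\mathsf h(f_1,\bar f)^2\ge\mu(1-\mu)h^2\ge\tfrac14e^{-B}h^2.
\]
The labels are independent, and a Gaussian maximizes entropy for a given covariance. Therefore
\[
\sum_{i=1}^{M+1}I(y_i;Z_+)\le I(y_1,\ldots,y_{M+1};Z_+)\le\frac12\log\det\Big(I+\frac{\tau^2}4\sum_iu_iu_i^\top\Big).
\]
Averaged over the inputs, the $M+1$ terms on the left are equal. Hence $\E h^2\le4e^B\gamma/M$. With probability at least $1-\eta$ we thus have $h\le h_0:=\sqrt{4e^B\gamma/(\eta M)}$. By assumption $h_0\le\eta$.

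Take $m=\lfloor\eta/h_0\rfloor\ge\eta/(2h_0)$. For inputs with $h\le h_0$ and $u\ne0$, the triangle inequality, \eqref{eq:pvalue} and \eqref{eq:shift} give
\[
P(Z+m\tau^2u\in\mathcal E_\eta)\le mh+P(Z\in\mathcal E_\eta)\le3\eta.
\]
Outside this event, \eqref{eq:tail} shows that $U_\beta\le\psi+m^{-1}\log(1/(\eta\beta))$. This implies the stated bound. \hfill$\square$

\section{Proof of Theorem~\ref{thm:bayes}}\label{app:bayes}

We first prove an inequality for isotropic Gaussian priors of every scale. We then find a subspace on which the given prior is close to a mixture of them. Throughout, $M$ exceeds a large absolute constant.

\subsection{The instance}

For orthonormal vectors $e_0,e_1,\ldots,e_M,e_*$ to be chosen, put
\[
x_i=\frac{e_0+e_i}{\sqrt2},\qquad x=\frac{e_0}{\sqrt2},\qquad x'=\frac{e_*}{\sqrt2},\qquad\theta=\sqrt2\,\big(e_0+(b+2)e_*\big).
\]
Here $b\ge2$ is an absolute constant fixed below, and $B_0=\|\theta\|$. Then $\ip\theta x=1$ and $\ip\theta{x'}=b+2$. The labels are i.i.d.\ Bernoulli with mean $p=\sigma(1)$.

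We have $J(\theta)=p(1-p)\sum_ix_ix_i^\top$ and $x=M^{-1}\sum_i(x_i-e_i/\sqrt2)$. By Cauchy--Schwarz, every $v$ satisfies
\[
\ip xv^2\le\frac2M\sum_i\ip{x_i}v^2+\frac{\|v\|^2}M\le\frac CM\ip v{(J(\theta)+I)v}.
\]
This proves (a).

Call a label vector \emph{typical} if its mean $\hat p$ satisfies $|\hat p-p|\le M^{-2/5}$. By Hoeffding's inequality, this has probability at least $1-2\exp(-2M^{1/5})$. We will prove the alternative in (b) for every typical label vector. For these vectors $\hat p\in[0.6,0.8]$.

Write $T=(t_0,t_1,\ldots,t_M,t_*)$, where $t_j=f(e_j)/\sqrt2$. The likelihood is
\[
L_y(T)=\prod_{i=1}^M\sigma\big((2y_i-1)(t_0+t_i)\big).
\]

\subsection{Gaussian priors}

Suppose the coordinates of $T$ are independent $\mathcal N(0,s^2)$ variables, and let $\Pi_s$ be the posterior given a typical $y$. For now let $s>0$. With $G$ standard normal, put $m_s(t)=\E\,\sigma(t+sG)$. Integrating out $t_1,\ldots,t_M$, the likelihood of $t_0$ is proportional to
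\[
\Lambda_s(t_0)=\exp\big(-M\,\mathrm{kl}(\hat p,m_s(t_0))\big)\le1.
\]
Here $\mathrm{kl}$ is the Bernoulli divergence, and $2(\hat p-m)^2\le\mathrm{kl}(\hat p,m)\le(\hat p-m)^2/(m(1-m))$. The coordinate $t_*$ keeps its prior, so
\begin{equation}\label{eq:fresh}
\Pi_s(t_*\ge b)\le\tfrac12e^{-b^2/(2s^2)}.
\end{equation}

Put $s_-=\min(s,1)$ and $s_+=\max(s,1)$. The function $m_s$ is the CDF of the sum of a standard logistic variable and an independent $\mathcal N(0,s^2)$ variable. So it is increasing, with derivative at most $\min(1/4,1/s_+)$. Taylor's formula gives $|m_s(t)-\sigma(t)|\le s^2$. We also use the identity
\[
\frac{\sigma(1+z)+\sigma(1-z)}2=\frac12+\frac{\sinh1}{2(\cosh1+\cosh z)}.
\]
Its right side is at most $p-c\min(z^2,1)$. Taking $z=sG$, we find an absolute constant $c_1\in(0,1)$ with
\begin{equation}\label{eq:flat}
m_s(1)\le p-c_1s_-^2.
\end{equation}
Define $s_0=(72/(c_1^2M))^{1/6}$. For large $M$ we have $s_0\le1$ and $M^{-2/5}\le c_1s_0^2/4$.

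\emph{Wide priors: $s\ge s_0$.} If $t\le1+c_1s_-^2$, then \eqref{eq:flat} and the derivative bound give $m_s(t)\le\hat p-c_1s_-^2/2$. Hence $\Lambda_s(t)\le\exp(-c_1^2Ms_-^4/2)$.

To bound the normalizing constant, let $\hat t$ solve $m_s(\hat t)=\hat p$. The law with CDF $m_s$ is symmetric and has variance at most $5s_+^2$, so Chebyshev's inequality gives $0\le\hat t\le5s_+$. On the interval $|t-\hat t|\le s_+/M$ we have $|m_s(t)-\hat p|\le1/M$, and so $\Lambda_s(t)\ge1/2$. This interval has prior mass at least $e^{-18/s_-^2}/(2M)$. Therefore
\begin{equation}\label{eq:wide}
\Pi_s(t_0\le1+c_1s_-^2)\le4M\exp\Big(\frac{18}{s_-^2}-\frac{c_1^2Ms_-^4}2\Big)\le4M\exp\Big(-\frac{c_1^2Ms_0^4}4\Big)\le\frac14.
\end{equation}

\emph{Narrow priors: $0<s<s_0$.} On the interval $[1+c_1s_0^2,\,1+2c_1s_0^2]$ we have $|m_s(t)-\hat p|\le Cs_0^2$. So on this interval $\Lambda_s(t)\ge e^{-CMs_0^4}\ge e^{-C/s^2}$, where we used that $Ms_0^6$ is an absolute constant. The interval has prior mass at least $c\,s\,e^{-9/(2s^2)}\ge e^{-C/s^2}$. Since $\Lambda_s\le1$ everywhere, there is an absolute constant $C_1$ with
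\[
\Pi_s(t_0\ge1+c_1s_0^2)\ge e^{-C_1/s^2}.
\]
The constant $C_1$ does not depend on $b$. Fix $b=\max(2,\sqrt{2C_1})$. By \eqref{eq:fresh},
\begin{equation}\label{eq:narrow}
\Pi_s(t_0\ge1+c_1s_0^2)\ge\tfrac32\Pi_s(t_*\ge b).
\end{equation}

\emph{All scales together.} Put $s_1=(\log(4/\beta))^{-1/2}\le1$ and $\delta=c_1\max(s_0,s_1)^2$. We claim that for every $s\ge0$,
\begin{equation}\label{eq:all}
\Pi_s(t_0\ge1+\delta)-\tfrac32\Pi_s(t_*\ge b)+\tfrac14\beta>0.
\end{equation}
This is clear for $s=0$. If $0<s<s_1$, then \eqref{eq:fresh} gives $\Pi_s(t_*\ge b)\le\beta/8$. If $s_1\le s<s_0$, use \eqref{eq:narrow}. If $s\ge\max(s_0,s_1)$, the first probability is at least $3/4$ by \eqref{eq:wide}, and the second is at most $1/2$.

Choose Lipschitz functions $\chi_0,\chi_*$ with
\[
\mathbb I(t\ge1+\delta)\le\chi_0(t)\le\mathbb I(t>1+\delta/2),\qquad
\mathbb I(t\ge b+1)\le\chi_*(t)\le\mathbb I(t\ge b).
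\]
Define the bounded Lipschitz function
\[
\zeta_y(T)=\big(\chi_0(t_0)-\tfrac32\chi_*(t_*)+\tfrac14\beta\big)L_y(T).
\]
By \eqref{eq:all}, $\E\,\zeta_y(T)>0$ under $\mathcal N(0,s^2I)$, for every $s\ge0$ and every typical $y$. This inequality is linear in the prior. It therefore holds under every mixture of these laws.

\subsection{General priors}

Let $f$ be the given weight prior. Fix a $D$-dimensional subspace of $\mathcal H$. By linearity, $f$ is represented there by a random vector $\vartheta_D\in\mathbb R^D$. Draw $O=(e_0,\ldots,e_M,e_*)$ uniformly among the orthonormal frames in this subspace, independently of $f$. We keep $M$ and $\beta$ fixed and let $D\to\infty$.

Averaged over $O$, the vector $T$ has the law of
\[
S_D\,\frac{\sqrt D}{\|(G_1,\ldots,G_D)\|}\,(G_1,\ldots,G_{M+2}),\qquad S_D=\frac{\|\vartheta_D\|}{\sqrt{2D}},
\]
where the $G_j$ are independent standard normal variables, independent of $S_D$. Linearity and continuity in probability at $0$ imply that $\{f(v):\|v\|\le1\}$ is tight. So the first coordinate in the display is tight as $D$ varies. The middle factor tends to $1$ in probability, and hence $S_D$ is tight too. Along a subsequence, the averaged law of $T$ therefore converges weakly to a mixture of the laws $\mathcal N(0,s^2I)$.

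Put $A_y(O)=\E[\zeta_y(T)\mid O]$. Along this subsequence, $\E A_y(O)$ converges to a strictly positive number for each typical $y$. For two frames $O,O'$,
\[
|A_y(O)-A_y(O')|\le C_{M,\beta}\sum_j\E\min\{1,|f(e_j-e_j')|\}.
\]
Thus $A_y$ is bounded and has a modulus of continuity that does not depend on $D$.

We now use concentration of measure on Stiefel manifolds~\cite[Chapter~6]{ms}. For a fixed number of frame vectors, any uniformly bounded sequence of functions with a common modulus of continuity satisfies $A(O)-\E A(O)\to0$ in probability as $D\to\infty$. There are finitely many typical $y$. So for some $D$ there is one frame with $A_y(O)>0$ for all of them. Use this frame in the instance.

Dividing $A_y(O)>0$ by the marginal likelihood gives, for every typical $y$,
\[
\Pr\big(f(x)>1+\delta/2\mid\D\big)>\tfrac32\Pr\big(f(x')\ge b+1\mid\D\big)-\tfrac14\beta.
\]
Suppose $U_\beta^{\mathrm{Bayes}}(x')\ge\ip\theta{x'}=b+2$. Then the probability on the right exceeds $\beta$, so the one on the left exceeds $5\beta/4$. Consequently $U_\beta^{\mathrm{Bayes}}(x)\ge1+\delta/2$. Since $\delta\ge c\max\{M^{-1/3},1/\log(4/\beta)\}$, this proves (b). \hfill$\square$

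\end{document}
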